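# Generalized monotonicity or a potential: approximate solvability of quasilinear and affine equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For two classes of equilibrium problems we determine exactly when approximate solutions exist on all feasible sets. The first class consists of the variational inequalities of second order quasilinear systems in divergence form, with continuous coefficients which are continuously differentiable in the unknown and its gradient. Its feasible sets are the closed convex equi-Lipschitz sets of maps with zero boundary values. Approximate solutions exist on all of them if and only if the principal part is quasimonotone in the sense of Zhang or the operator has a potential. The second class consists of continuous affine operators on a real Hilbert space, with bounded closed convex feasible sets. Here the linear part must be pseudomonotone in the sense of Brezis or self-adjoint. The latter result rests on a smooth coercive gradient field which loses all its approximate zeros when a skew operator of rank two is added.

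**Keywords** Equilibrium problems · Approximate solutions · Quasimonotone systems · Potential operators

**Mathematics Subject Classification** 47J20 · 49J40 · 90C47

## 1 Introduction

An *equilibrium problem* (EP for short) is specified here by

- a real Hilbert space $H$,
- a nonempty closed convex set $K\subset H$, and
- a function $f:K\times K\to\mathbb R$ which vanishes on the diagonal.

A point $x\in K$ is a solution if $f(x,y)\ge0$ for every $y\in K$, and an $\varepsilon$-solution if $f(x,y)\ge-\varepsilon$ for every $y\in K$. We call EP *approximately solvable* if it has $\varepsilon$-solutions for all $\varepsilon>0$, that is, if the nonnegative number
$$\operatorname{gap}(f,K)=\inf_{x\in K}\ \sup_{y\in K}\,\bigl(-f(x,y)\bigr)$$
is zero. Variational inequalities correspond to $f(x,y)=\langle Tx,y-x\rangle$.

When $K$ is compact, continuity of $f$ and convexity of $f(x,\cdot)$ yield a solution [8]. In infinite dimensions, boundedness of $K$ is not enough. Iusem, Kassay and Sosa [10] obtained solutions from a generalized monotonicity hypothesis, their P4, together with a condition at infinity which is void on bounded sets. They observed that the usual pseudomonotonicity hypothesis leaves out most nonmonotone variational inequalities, and they examined several substitutes for it.

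We ask how far any such substitution can go. If an operator is to give solvable problems on all feasible sets, even only approximately solvable ones, what must it look like? Two mechanisms are known to produce approximate solutions. One is monotonicity in a weak form. The other is a potential, to which Ekeland's principle [6] applies. We prove that, for quasilinear systems and for affine operators, there is no third mechanism. Moreover, the two cannot be mixed: if the monotonicity condition fails, then any lower order or finite rank term which destroys the potential also destroys approximate solvability on some feasible set.

We now fix the setting. Let $\Omega\subset\mathbb R^n$ be nonempty, bounded and open, and let $m\ge1$. The coefficients $a(s,\mu,\xi)\in\mathbb R^{m\times n}$ and $b(s,\mu,\xi)\in\mathbb R^m$, and their first derivatives in $(\mu,\xi)$, are assumed continuous on $\overline\Omega\times\mathbb R^m\times\mathbb R^{m\times n}$. Let $\mathcal L$ be the space of Lipschitz maps $\mathbb R^n\to\mathbb R^m$ vanishing outside $\Omega$. For $u,v,w\in\mathcal L$ put
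$$\langle\mathcal Au,w\rangle=\int_\Omega a(s,u,\nabla u):\nabla w+b(s,u,\nabla u)\cdot w\;ds,\qquad f_{\mathcal A}(u,v)=\langle\mathcal Au,v-u\rangle .$$
A set $K\subset\mathcal L$ is *admissible* if it is nonempty, convex, equi-Lipschitz and closed in $H^1_0(\Omega;\mathbb R^m)$. Working with Lipschitz maps, as Hartman and Stampacchia did [9], makes growth conditions unnecessary. With $I=(0,1)^n$, consider the following properties.

**Q1:** $\int_I a(s_0,\mu,\xi+\nabla\varphi):\nabla\varphi\ge0$ for all $s_0\in\Omega$, all $\mu,\xi$ and all Lipschitz $\varphi$ vanishing outside $I$.

**Q2:** there is $\Phi:\mathcal L\to\mathbb R$ with $\frac d{dt}\Phi(u+tv)=\langle\mathcal A(u+tv),v\rangle$ for all $u,v\in\mathcal L$ and $t\in\mathbb R$.

Q1 is the quasimonotonicity of Zhang [16] (see also [12]). It is different from the notion of the same name in [10]. Our main result, Theorem 4.3, states that *EP for $f_{\mathcal A}$ is approximately solvable on every admissible set if and only if Q1 or Q2 holds.*

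For a bounded linear operator $A$ on $H$, the corresponding properties are these.

**L1:** $\liminf\langle Ax_k,x_k\rangle\ge0$ whenever $x_k\to0$ weakly.

**L2:** $A=A^*$.

Corollary 4.5 states that *the variational inequality of $Tx=Ax+x^*$ is approximately solvable on every nonempty bounded closed convex set if and only if L1 or L2 holds.* It follows from a necessary condition for general differentiable operators, Theorem 4.4.

The closest earlier result is due to Ernst and Théra [7]. They proved that a linear operator gives exactly solvable variational inequalities on all bounded closed convex sets if and only if it is pseudomonotone in the sense of Brezis [5], which amounts to L1. This does not settle approximate solvability, as $A=-\mathrm{Id}$ shows, and it does not cover nonlinear operators. Converse theorems are also known for the dual (Minty) problem [14], and for the existence of minimizers of multiple integrals [2]. We know of no earlier characterization of approximate solvability for either of our classes.

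Our constructions borrow several ideas. Pushing a fixed point to infinity along a path goes back to Klee [11]. The uniform versions of this device are due to Benyamini and Sternfeld [3] and to Lin and Sternfeld [15]. We approximate functions by differences of convex ones through sup-convolution, as in [13]. The use of constraints to simulate nonlinear operators, and of one variable to imitate another, is familiar from finite dimensional hardness proofs [1,4]. The difficulty here is that the operator is prescribed, and only the convex set can be designed.

Section 2 proves that each of the four properties is sufficient. Section 3 constructs two model problems with positive gap. Section 4 embeds these models in the given problems and derives the characterizations.

## 2 The assumptions and their sufficiency

We use the scalar product $(u,v)=\int\nabla u:\nabla v$ on $\mathcal L$. By the Arzelà–Ascoli theorem, the closure of a nonempty convex equi-Lipschitz subset of $\mathcal L$ is admissible. On an admissible set, $\mathcal A$ is bounded, and it is continuous into the dual of $H_0^1$ by dominated convergence. Hence passing to the closure does not change the gap of $f_{\mathcal A}$.

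For $u,v,w\in\mathcal L$ let
$$B_u(v,w)=\frac d{dt}\Big|_{t=0}\langle\mathcal A(u+tv),w\rangle=\int_\Omega(a_\xi\nabla v+a_\mu v):\nabla w+(b_\xi\nabla v+b_\mu v)\cdot w,\tag{1}$$
where the coefficients are evaluated at $(s,u,\nabla u)$.

**Proposition 2.1** *Q2 holds if and only if $B_u(v,w)=B_u(w,v)$ for all $u,v,w\in C_c^\infty(\Omega;\mathbb R^m)$.*

*Proof* Under Q2, the form $B_u$ is a second derivative on each finite dimensional subspace containing $u$, so it is symmetric.

Conversely, by truncation and mollification, every element of $\mathcal L$ is an $H^1_0$ limit of an equi-Lipschitz sequence in $C_c^\infty$. By (1), the symmetry extends to all $u,v,w\in\mathcal L$. The Poincaré lemma on finite dimensional subspaces then gives Q2 with $\Phi(u)=\int_0^1\langle\mathcal A(tu),u\rangle\,dt$. ∎

**Example 1** Let $n=2$, $m=1$, $a=(-\xi_1,\xi_2)$ and $b=c\,\xi_1$. Then $\mathcal Au=\partial_1^2u-\partial_2^2u+c\,\partial_1u$ is the damped wave operator. Test functions oscillating rapidly in $s_1$ show that Q1 fails. Since $B_u(v,w)-B_u(w,v)=2c\int w\,\partial_1v$, Q2 holds exactly when $c=0$.

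The next two propositions follow from standard arguments.

**Proposition 2.2** *Under Q1 or Q2, $\operatorname{gap}(f_{\mathcal A},K)=0$ for every admissible $K$.*

*Proof* Under Q2, $\Phi$ is Lipschitz and bounded on $K$. Ekeland's principle gives $u\in K$ with $\Phi(v)\ge\Phi(u)-\varepsilon\|v-u\|$ for all $v\in K$. Differentiating along segments, we get $f_{\mathcal A}(u,v)\ge-\varepsilon\operatorname{diam}K$.

Assume Q1. We claim that if $u_k\to u$ uniformly in $K$, then
$$\liminf\,\langle\mathcal Au_k,u_k-u\rangle\ge0.\tag{2}$$
Put $w_k=u_k-u$. The term containing $b$ tends to zero. Approximate $(s,u,\nabla u)$ in measure by a bounded step function on finitely many disjoint cubes $I_j\subset\Omega$. Since $a$ is uniformly continuous on compact sets, the other term equals
$$\sum_j\int_{I_j}a(s_j,\mu_j,\xi_j+\nabla w_k):\nabla w_k$$
up to an arbitrarily small error, for all large $k$.

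Take $\chi_j\in C_c^\infty(I_j;[0,1])$ equal to $1$ outside a set of small measure. As $w_k\to0$ uniformly, the gradients of $\chi_jw_k$ are eventually bounded independently of $\chi_j$. So replacing $w_k$ by $\chi_jw_k$ causes another arbitrarily small error. After this replacement each integral is nonnegative, by Q1 and scaling. This proves (2).

Let $K_k$ be the convex hull of the first $k$ terms of a dense sequence in $K$, and fix $\varepsilon>0$. The compact case [8] gives $u_k\in K_k$ with
$$\langle\mathcal Au_k,v-u_k\rangle+\varepsilon(u_k,v-u_k)\ge0\qquad(v\in K_k).$$
Along a subsequence, $u_k\to u\in K$ uniformly and weakly. Testing with $v_k\in K_k$ such that $v_k\to u$ in norm, we get
$$\langle\mathcal Au_k,u_k-u\rangle+\varepsilon\|u_k-u\|^2\le o(1).$$
By (2), $u_k\to u$ in norm. In the limit, $f_{\mathcal A}(u,v)\ge-\varepsilon\|u\|\operatorname{diam}K$ for all $v\in K$. ∎

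**Proposition 2.3** *Under L1 or L2, the variational inequality of $Tx=Ax+x^*$ is approximately solvable on every nonempty bounded closed convex set.*

*Proof* If $x_k\to x$ weakly, then
$$\langle Tx_k,x_k-y\rangle=\langle A(x_k-x),x_k-x\rangle+\langle Tx,x-y\rangle+o(1).$$
Hence L1 makes $T$ pseudomonotone in the sense of Brezis. Bounded operators of this kind have exact solutions on all nonempty bounded closed convex sets [5,7]. Under L2, apply Ekeland's principle as above to $\frac12\langle Ax,x\rangle+\langle x^*,x\rangle$. ∎

## 3 Equilibrium problems without approximate solutions

In this section we use $\operatorname{gap}(f,D)$ for arbitrary convex sets $D$, closed or not. The first lemma moves a convex term from the bifunction into the feasible set.

**Lemma 3.1** *Let $f:D\times D\to\mathbb R$ vanish on the diagonal, be convex in its second argument, and have positive gap. Let $f_1:D\times D\to\mathbb R$, let $\Psi:D\to\mathbb R$ be bounded and convex, and let $c>0$. Suppose that*
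$$f_1(z,z_t)+\Psi(z_t)-\Psi(z)\le f(z,z_t)+ct^2$$
*whenever $z,z'\in D$, $t\in[0,1]$ and $z_t=z+t(z'-z)$. Then*
$$\hat f\bigl((z,q),(z',q')\bigr)=f_1(z,z')+q'-q$$
*has positive gap on the convex set $\hat D=\{(z,q):z\in D,\ \Psi(z)\le q\le\sup\Psi\}$.*

*Proof* Fix $0<\delta<\operatorname{gap}(f,D)$ and $t=\min\{1,\delta/(2c)\}$. Given $(z,q)\in\hat D$, choose $z'$ with $f(z,z')\le-\delta$. At the test point $(z_t,\Psi(z_t))$, the value of $\hat f$ is at most $-t\delta+ct^2\le-t\delta/2$. ∎

We turn to the first model. Let $X\subset\ell^2$ be the set of finitely supported probability vectors $x=(x_0,x_1,\dots)$, with vertices $e_0,e_1,\dots$. Fix $N\ge4$. Give each index $j\ge1$ the *color* $j\bmod N$, and give the index $0$ a color of its own. Let $\pi x\in\mathbb R^{N+1}$ list the masses which $x$ assigns to the colors. Then $Y=\pi(X)$ is the standard simplex. Put $o=\pi e_0$.

Let $c_j:X\to\mathbb R$, $j\ge0$, be uniformly bounded functions, and set
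$$\Theta(x,x')=\sum_jc_j(x)(x'_j-x_j).$$
We impose a condition only near the edges $[e_j,e_{j+1}]$.

**C:** there is $\eta\in(0,1/30]$ such that $c_l(x)\ge c_i(x)+1$ whenever $x_j+x_{j+1}\ge1-3\eta$, $i\in\{j,j+1\}$, and $l\ne i$ has the color of $i$.

**Lemma 3.2** *Under C there is a uniformly continuous map $G:X\to Y$ with the following property. If $|\pi x-G(x)|_1\le\eta/2$, then some $x'\in X$ satisfies $\pi x'=\pi x$ and $\Theta(x,x')\le-\eta/2$.*

*Proof* The function $d(x)=1-\max_j(x_j+x_{j+1})$ is Lipschitz. Where $d(x)\le3\eta$, define
$$t(x)=\frac{\sum_jj\,(x_j-1/4)_+}{\sum_j(x_j-1/4)_+}.$$
If $j$ attains the maximum in $d(x)$, then one of $x_j,x_{j+1}$ is at least $9/20$, and all the remaining coordinates are at most $1/10$. So the denominator is at least $1/5$, and $t(x)\in[j,j+1]$. At points within distance $1/10$ of $x$, only these same two indices contribute. Hence $t$ is uniformly continuous on $\{d\le3\eta\}$.

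Let $\Gamma$ be the polygonal path with $\Gamma(j)=e_j$, extended by $\Gamma(t)=e_0$ for $t\le0$. Choose Lipschitz functions $\sigma:[0,1]\to[-2,2]$ and $\lambda:[0,1]\to[0,1]$ with
$$\sigma=2\ \text{ on }[0,\eta],\quad\sigma=-2\ \text{ on }[2\eta,1],\qquad\lambda=1\ \text{ on }[0,2\eta],\quad\lambda=0\ \text{ on }[3\eta,1].$$
Put $G(x)=o$ if $d(x)\ge3\eta$, and otherwise put
$$G(x)=o+\lambda(d(x))\Bigl[\pi\Gamma\bigl(t(x)+\sigma(d(x))\bigr)-o\Bigr].$$
This map is uniformly continuous and takes values in $Y$.

Suppose that $|\pi x-G(x)|_1\le\eta/2$, and write $d=d(x)$. Then
$$x\text{ has mass at most }\eta/2\text{ on the colors where }G(x)\text{ vanishes.}\tag{3}$$
In particular, $G(x)=o$ forces $d\le\eta/2$. Hence $d<3\eta$. Let $j$ attain the maximum in $d(x)$, so that $x_j+x_{j+1}\ge9/10$. We exclude two ranges of $d$.

(i) If $d\le\eta$, then $G(x)$ is carried by the colors of $j+2$ and $j+3$. This contradicts (3).

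(ii) If $d\ge2\eta$, then $G(x)$ is carried by the colors of $0$, $(j-2)_+$ and $(j-1)_+$. For $j\ge1$ this contradicts (3). For $j=0$ it gives $G(x)=o$, which is incompatible with $d\ge2\eta$.

Thus $\eta<d<2\eta$, and $G(x)\in\pi[e_i,e_{i+1}]$ for some $i\ge0$ with $|i-j|\le2$. The indices $i,i+1,j,j+1$ differ by less than $N$. So each of $j,j+1$ either belongs to $\{i,i+1\}$ or has a color different from both. By (3),
$$1-2\eta-\eta/2\le x_i+x_{i+1}\le1-d<1-\eta .$$
Again by (3), mass at least $\eta/2$ lies on indices outside $\{i,i+1\}$ which have the color of $i$ or of $i+1$. Move this mass to $i$ or $i+1$, according to its color. The resulting $x'$ has $\pi x'=\pi x$, and C gives $\Theta(x,x')\le-\eta/2$. ∎

Next we replace the nonlinear map $G$ by a convex function and a finite dimensional linear term.

**Lemma 3.3** *Assume C and let $Z=[0,1]^{N+1}$. There are $M>0$ and a bounded convex function $h:X\times Z\to\mathbb R$ such that*
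$$f\bigl((x,y),(x',y')\bigr)=\Theta(x,x')+M\langle\pi x-y,\pi x'-\pi x\rangle+h(x',y')-h(x,y)\tag{4}$$
*has positive gap on $X\times Z$.*

*Proof* Put $\beta=\eta/(8\sqrt{N+1})$. For $\Lambda>0$ define bounded convex functions on $X$ by
$$g(x)=\Lambda\|x\|^2,\qquad g_i(x)=\sup_{z\in X}\bigl[G_i(z)+\Lambda(2\langle x,z\rangle-\|z\|^2)\bigr].$$
Then $\tilde G_i(x):=g_i(x)-g(x)=\sup_z[G_i(z)-\Lambda\|x-z\|^2]$ lies in $[G_i(x),1]$. Only points with $\|z-x\|\le\Lambda^{-1/2}$ matter in this supremum. By uniform continuity we may fix $\Lambda$ so that $|\tilde G-G|_1\le\beta$ on $X$.

For $\nu>0$, the function
$$h(x,y)=\nu\sum_i\max\{y_i+2g(x),\,2g_i(x)-y_i\}=\nu|y-\tilde G(x)|_1+\nu\sum_i\bigl(g_i(x)+g(x)\bigr)$$
is bounded and convex. Choose $\nu$ so that its oscillation is at most $\eta/4$. Choose $M$ with $8M\beta^2\ge\sup|\Theta|+1$. Each $(x,y)$ falls in one of three cases.

(i) $|y-\tilde G(x)|_1\ge\beta$. The test point $(x,\tilde G(x))$ gives $f\le-\nu\beta$.

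(ii) $|\pi x-G(x)|_1\le\eta/2$. With $x'$ from Lemma 3.2, the test point $(x',y)$ gives $f\le-\eta/4$.

(iii) Neither holds. Put $\Delta=G(x)-\pi x$. In the Euclidean norm, $|\Delta|\ge4\beta$ and $|G(x)-y|\le2\beta$. Choose $x'$ with $\pi x'=G(x)$. Since
$$\langle\pi x-y,\Delta\rangle\le-|\Delta|^2+2\beta|\Delta|\le-8\beta^2,$$
the test point $(x',y)$ gives $f\le-1+\eta/4$. ∎

The nonsymmetric linear term in (4) acts in $N+1$ planes. A nonsymmetric linear operator may provide only one such plane, and the second model is designed for this situation. Let $H_0=L^2(\mathbb R)\times\mathbb R^2$. Write $J(p_1,p_2)=(-p_2,p_1)$ on $\mathbb R^2$, and $J(w,p)=(0,Jp)$ on $H_0$.

**Proposition 3.4** *There is a smooth function $\psi:H_0\to\mathbb R$, bounded together with its first two derivatives, such that*
$$F(x)=x+\nabla\psi(x)+Jx\qquad\text{satisfies}\qquad\inf_{x\in H_0}\|F(x)\|>0 .$$
*Moreover, $\langle F(x),x'-x\rangle$ has positive gap on some closed ball.*

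*Proof* *Step 1: a tube.* Let $\gamma(t)\in L^2(\mathbb R)$ be the translate by $t$ of $(2/\pi)^{1/4}e^{-s^2}$. Then $\langle\gamma(t),\gamma(t')\rangle=e^{-(t-t')^2/2}$. All derivatives of $\gamma$ are bounded, and $\|\gamma\|=\|\gamma'\|=1$. Let $\rho(w)$ be the distance from $w$ to the curve.

If $w$ is close to $\gamma(t_0)$, then $t\mapsto\langle w,\gamma(t)\rangle$ is close in $C^2(\mathbb R)$ to $e^{-(t-t_0)^2/2}$. Hence there is $r\in(0,1)$ such that, for $\rho(w)<6r$, this function has a unique maximizer $\theta(w)$, with second derivative in $[-2,-1/2]$ there. The point $\gamma(\theta)$ is the point of the curve nearest to $w$.

By the implicit function theorem, $\theta$ is smooth and has bounded first and second derivatives. Moreover $\nabla\theta=\kappa\gamma'(\theta)$ with $\kappa=\kappa(w)\in[1/2,2]$. Where $\rho>0$, the gradient of $\rho$ is the unit vector $\nu=(w-\gamma(\theta))/\rho$, which is orthogonal to $\gamma'(\theta)$.

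*Step 2: a field bounded away from zero.* Put $\tau=r/4$ and choose smooth functions of one variable as follows.

- $\alpha$ is nondecreasing, with $\alpha=0$ on $(-\infty,-2\tau]$ and $\alpha=1$ on $[-\tau,\infty)$.
- $\chi$ is nondecreasing, with $\chi=-1$ on $[0,r]$, $\chi=0$ on $[4r,\infty)$ and $\chi'>0$ on $[2r,3r]$.
- $\chi_1,\chi_2$ have disjoint supports in $[0,5r]$, with $\chi_1=1$ on $[0,2r]$ and $\chi_2=1$ on $[3r,4r]$.

Identify $\mathbb R^2$ with $\mathbb C$. For a large constant $M$ define
$$\psi_0(w)=M\alpha(\theta)\chi(\rho),\qquad g(w)=\sqrt M\,\alpha(\theta)\bigl(\chi_1(\rho)e^{-i\theta}+\chi_2(\rho)e^{i\theta}\bigr),$$
and extend both by zero outside the tube. They are smooth and bounded, with bounded first and second derivatives. Consider
$$W(w)=w-\gamma(0)+\nabla\psi_0(w)+Dg(w)^*Jg(w).$$
The last term is $g_1\nabla g_2-g_2\nabla g_1=M\alpha^2(\chi_2^2-\chi_1^2)\nabla\theta$. So in the tube the normal and tangential components of $W$ are
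$$\langle W,\nu\rangle=\rho+\langle\gamma(\theta)-\gamma(0),\nu\rangle+M\alpha\chi',\tag{5}$$
$$\langle W,\gamma'(\theta)\rangle=\theta e^{-\theta^2/2}+M\kappa\bigl[\alpha'\chi+\alpha^2(\chi_2^2-\chi_1^2)\bigr].\tag{6}$$

We claim that $\inf\|W\|>0$ for large $M$. The open set $\{\rho<5r,\ \theta>-2\tau\}$ contains $\gamma(0)$, and outside it $W=w-\gamma(0)$. The set itself is covered by the following cases.

(i) $|\theta|\le2\tau$ and $\rho\ge r$. Then (5) is at least $r-2\tau=r/2$.

(ii) $-2\tau\le\theta\le-\tau$ and $\rho\le r$. Then (6) is at most $-\tau/2$.

(iii) $\theta\ge-\tau$ and $\rho\le2r$. Then (6) is at most $1-M/2$.

(iv) $\theta\ge2\tau$ and $2r\le\rho\le3r$. Then (5) is at least $M\min_{[2r,3r]}\chi'-2$.

(v) $\theta\ge2\tau$ and $3r\le\rho\le4r$. Then (6) is at least $M/2$.

(vi) $\theta\ge2\tau$ and $\rho\ge4r$. Then $W$ is $w-\gamma(0)$ plus a nonnegative multiple of $\gamma'(\theta)$, and $\langle w-\gamma(0),\gamma'(\theta)\rangle\ge0$. Hence $\|W\|\ge\|w-\gamma(0)\|\ge4r$.

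This proves the claim.

*Step 3: making the nongradient part linear.* Let $k:\mathbb R^2\to\mathbb R^2$ be smooth, compactly supported and equal to the identity near the closed unit disc. Put $k_R(p)=Rk(p/R)$. In the variable $x=(w-\gamma(0),p)$ define
$$\psi(x)=\psi_0(w)+\tfrac12|g(w)|^2-\langle k_R(p),(\mathrm{Id}+J)g(w)\rangle .$$
For $|p|\le R$, differentiation gives
$$F(x)=\Bigl(W(w)-Dg(w)^*(\mathrm{Id}-J)(p-g(w)),\ \ (\mathrm{Id}+J)(p-g(w))\Bigr).$$
Thus $\|W(w)\|\le(1+\|Dg\|_\infty)\|F(x)\|$ there. For $|p|\ge R$, the second component of $F$ has norm at least $\sqrt2\,(R-\|Dk\|_\infty\|g\|_\infty)$. For large $R$ we conclude that $\inf\|F\|>0$.

Finally, since $\nabla\psi$ is bounded, there is $R_1$ with $\langle F(x),x\rangle\ge1$ for $\|x\|\ge R_1$. On the ball of radius $R_1+1$, use the test point $0$ when $\|x\|\ge R_1$, and the test point $x-F(x)/\|F(x)\|$ otherwise. The gap is at least $\min\{1,\inf\|F\|\}$. ∎

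## 4 Necessary and sufficient conditions for existence

We begin with quasilinear systems. Suppose that Q1 fails. Then there are $s_0\in\Omega$, $\mu_0$, $\xi_0$ and a Lipschitz $\varphi$ vanishing outside $I$ such that
$$\int_I\hat a(\nabla\varphi):\nabla\varphi=-\delta<0,\qquad\text{where }\ \hat a(\xi)=a(s_0,\mu_0,\xi_0+\xi).\tag{7}$$
The next two lemmas realize the first two terms of (4).

**Lemma 4.1** *Under (7) there are $N\ge4$ and equi-Lipschitz maps $v_j:\mathbb R^n\to\mathbb R^m$, $j\ge0$, vanishing outside a common bounded set, such that C holds for*
$$c_j(x)=\int\hat a(\nabla Lx):\nabla v_j,\qquad\text{where }\ Lx=\sum_lx_lv_l .$$

*Proof* Let $R=\|\nabla\varphi\|_\infty$ and $C_0=R\max_{|\xi|\le R}|\hat a(\xi)|$. Choose $N\ge4$ with $(N-1)\delta/2\ge2C_0+2$. Take distinct integer translates $I_0,\dots,I_{N-1}$ of $I$.

Let $\tilde\varphi$ be the periodic extension of $\varphi|_I$. For positive integers $k_j$, put $\varphi_j(s)=\tilde\varphi(k_js)/k_j$ on $I_{j\bmod N}$, and $\varphi_j=0$ elsewhere. Then $\int\hat a(\nabla\varphi_j):\nabla\varphi_j=-\delta$ and $\int\nabla\varphi_j=0$.

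As $k_j\to\infty$, $\nabla\varphi_j$ tends weakly to zero, and $\hat a(\nabla\varphi_j)$ tends weakly to a constant on the corresponding cube. So we can choose the $k_j$ successively in such a way that
$$\Bigl|\int\hat a(\nabla\varphi_p):\nabla\varphi_{p'}\Bigr|\le\delta/2\qquad(p\ne p',\ \ p\equiv p'\bmod N).\tag{8}$$
Set $v_j=\varphi_j+\dots+\varphi_{j+N-1}$. It has exactly one summand on each cube, so $|\nabla Lx|\le R$ and $|c_j|\le NC_0$.

Let $x\in[e_j,e_{j+1}]$, let $i\in\{j,j+1\}$, and let $l\ne i$ have the color of $i$. Then $|l-i|\ge N$, so $v_l$ and $v_i$ have no summand in common. For $j+1\le p\le j+N-1$, both $Lx$ and $v_i$ equal $\varphi_p$ on the cube of $\varphi_p$. By (8), each of these $N-1$ cubes contributes at least $\delta/2$ to $c_l(x)-c_i(x)$. The remaining cube contributes at least $-2C_0$. Hence $c_l(x)-c_i(x)\ge2$.

If we only know that $x_j+x_{j+1}\ge1-3\eta$, then $\nabla Lx$ is uniformly within $6\eta R$ of $\nabla L\bar x$ for some $\bar x\in[e_j,e_{j+1}]$. Uniform continuity of $\hat a$ on $\{|\xi|\le R\}$ gives C for small $\eta$. ∎

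**Lemma 4.2** *Assume (7), and assume that Q2 fails. Given an integer $k\ge1$ and $M>0$, there are $\bar u,z\in\mathcal L$ and a linear map $V:\mathbb R^k\times\mathbb R^k\to\mathcal L$ with the following properties.*

(a) *On a neighborhood of $s_0$, $\bar u(s)=\mu_0+\xi_0(s-s_0)$, while $z$ and all $V\zeta$ vanish.*

(b) *$\langle\mathcal A\bar u,z\rangle=1$, and $\langle\mathcal A\bar u,V\zeta\rangle=0$ for all $\zeta$.*

(c) *There is a positive semidefinite symmetric form $S$ such that, for $\zeta=(p,y)$ and $\zeta'=(p',y')$,*
$$B_{\bar u}(V\zeta,V\zeta')=M\langle p-y,p'\rangle-S(\zeta,\zeta').$$

*Proof* *Step 1: nonsymmetric directions.* By Proposition 2.1 there are $u,w\in C_c^\infty$ for which the distribution
$$\omega(v)=B_u(v,w)-B_u(w,v)$$
is not zero on $\Omega$. By (1), $\omega(v)=\int P_1:\nabla v+P_0\cdot v$ with $P_0,P_1$ continuous.

The support of $\omega$ has no isolated point. Indeed, suppose that $s_*$ is one, and let $v$ be supported close to $s_*$. Put $\chi_r(s)=\chi((s-s_*)/r)$, where $\chi$ is a cutoff equal to $1$ near the origin. For small $r$,
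$$\omega(v)=\omega(\chi_rv)=\int\bigl(P_1-P_1(s_*)\bigr):\nabla(\chi_rv)+P_0\cdot\chi_rv=o(r^{n-1}).$$
Thus $\omega$ vanishes near $s_*$, which is a contradiction.

The support is therefore infinite. Choose in it distinct points $s_1,\dots,s_k$ different from $s_0$. Take disjoint balls $U_0,\dots,U_k\subset\Omega$ centered at $s_0,\dots,s_k$. For $i\ge1$, take $v^i\in C_c^\infty(U_i)$ with $\omega(v^i)\ne0$, and a cutoff $\chi^i\in C_c^\infty(U_i)$ equal to $1$ near the support of $v^i$. Define $\bar u=\chi^iu$ on $U_i$. A suitable multiple $w^i$ of $\chi^iw$ then satisfies
$$B_{\bar u}(v^i,w^i)-B_{\bar u}(w^i,v^i)=M.\tag{9}$$

*Step 2: negative directions.* On $U_0$, let $\bar u$ initially be smooth, compactly supported and equal to $\mu_0+\xi_0(s-s_0)$ near $s_0$. Put $\bar u=0$ outside the balls. For $i=0,\dots,2k$ and small $r$, define
$$z_i(s)=r\varphi\Bigl(\frac{s-s_0}{r}-(i+1,0,\dots,0)\Bigr).$$
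These maps live on disjoint open cubes whose closures avoid $s_0$.

Consider the $C^1$ function $t\mapsto r^{-n}\langle\mathcal A(\bar u+tz_i),z_i\rangle$. As $r\to0$, its values at $0$ and $1$ tend to $0$ and $-\delta$. So for a fixed small $r$ its derivative is negative on some interval. Pick a point $t_i$ of that interval where the function is not zero, and replace $\bar u$ by $\bar u+\sum t_iz_i$. Now
$$B_{\bar u}(z_i,z_i)<0,\qquad\langle\mathcal A\bar u,z_i\rangle\ne0\qquad(0\le i\le2k).$$

*Step 3: assembly.* Put $z=z_0/\langle\mathcal A\bar u,z_0\rangle$ and
$$V_1\zeta=\sum_{i=1}^k(p_iv^i+y_iw^i)+\Lambda\sum_{i=1}^{2k}\zeta_iz_i,\qquad V\zeta=V_1\zeta-\langle\mathcal A\bar u,V_1\zeta\rangle z .$$
Properties (a) and (b) are clear.

The form $B_{\bar u}$ vanishes on pairs of maps living on disjoint open sets. By (9), the form $M\langle p-y,p'\rangle-B_{\bar u}(V_1\zeta,V_1\zeta')$ is therefore symmetric. Its part depending on $\Lambda$ is $\Lambda^2\sum|B_{\bar u}(z_i,z_i)|\zeta_i\zeta_i'$, so it is positive definite for large $\Lambda$. Passing from $V_1$ to $V$ adds a positive semidefinite form, because $B_{\bar u}(z,z)<0$. This gives (c). ∎

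We can now prove the main result.

**Theorem 4.3** *Let $a$ and $b$, together with their first derivatives in $(\mu,\xi)$, be continuous. Then EP for $f_{\mathcal A}$ is approximately solvable on every admissible set if and only if Q1 or Q2 holds.*

*Proof* *Sufficiency.* This is Proposition 2.2.

*Necessity.* Suppose that both properties fail. Take $N$, $L$ and $\Theta$ from Lemma 4.1, then $M$ and $h$ from Lemma 3.3, and then $\bar u,z,V,S$ from Lemma 4.2 with $k=N+1$. On $D=X\times Z$ write $\zeta=(\pi x,y)$, and define
$$f_1\bigl((x,y),(x',y')\bigr)=\Theta(x,x')+B_{\bar u}\bigl(V\zeta,V(\zeta'-\zeta)\bigr),\qquad\Psi(x,y)=h(x,y)+\tfrac12S(\zeta,\zeta).$$
The function $\Psi$ is bounded and convex. With $f$ as in (4), property (c) gives
$$f_1+\Psi(x',y')-\Psi(x,y)=f+\tfrac12S(\zeta'-\zeta,\zeta'-\zeta).$$
By Lemma 3.1, $\hat f=f_1+q'-q$ has positive gap on $\hat D$.

For small $\varepsilon>0$ let $r=\varepsilon^{2/n}$, and define an affine map $u_\varepsilon:\hat D\to\mathcal L$ by
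$$u_\varepsilon(x,y,q)=\bar u+r\,(Lx)\Bigl(\frac{\cdot-s_0}{r}\Bigr)+\varepsilon V\zeta+\varepsilon^2qz .$$
Its image is convex and equi-Lipschitz. The second term is supported in the neighborhood from (a). Hence the value of $f_{\mathcal A}$ at two points of the image splits into an integral over that neighborhood and an integral over the rest of $\Omega$.

In the first integral we substitute $s=s_0+r\sigma$. It becomes
$$r^n\Bigl[\int a\bigl(s_0+O(r),\,\mu_0+O(r),\,\xi_0+\nabla Lx\bigr):(\nabla Lx'-\nabla Lx)\,d\sigma+O(r)\Bigr]=\varepsilon^2\bigl[\Theta(x,x')+o(1)\bigr].$$
By (b), and since $\mathcal A$ is $C^1$ on finite dimensional subspaces, the second integral is
$$\bigl\langle\mathcal A(\bar u+\varepsilon V\zeta+\varepsilon^2qz),\ \varepsilon V(\zeta'-\zeta)+\varepsilon^2(q'-q)z\bigr\rangle=\varepsilon^2\bigl[B_{\bar u}(V\zeta,V(\zeta'-\zeta))+q'-q+o(1)\bigr].$$
Both error terms are uniform on $\hat D\times\hat D$. Thus $\varepsilon^{-2}f_{\mathcal A}(u_\varepsilon(\cdot),u_\varepsilon(\cdot))$ converges uniformly to $\hat f$.

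For small $\varepsilon$, it follows that $f_{\mathcal A}$ has positive gap on $u_\varepsilon(\hat D)$. The closure of this set is admissible and has the same gap. ∎

In particular, the wave operator of Example 1 gives approximately solvable problems on all admissible sets, and any nonzero damping destroys this property. The theorem also shows that, for systems without a potential, Q1 is necessary for exact solvability on all admissible sets. We do not decide which systems with a potential are exactly solvable on all of them.

For abstract operators, the second model gives a pointwise necessary condition.

**Theorem 4.4** *Let $T$ map a ball centered at $\bar x\in H$ into $H$. Assume that $T$ has Fréchet derivative $A$ at $\bar x$ and that $T\bar x\ne0$. Suppose that the variational inequality of $T$ is approximately solvable on every nonempty closed convex subset of the ball. Then either $A$ satisfies L1, or $\langle Av,w\rangle=\langle Aw,v\rangle$ for all $v,w$ orthogonal to $T\bar x$.*

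*Proof* Suppose that both conclusions fail, and put $\ell=T\bar x$. Choose $v_1,v_2\perp\ell$ with $\langle Av_1,v_2\rangle-\langle Av_2,v_1\rangle=2$.

Projecting a weakly null sequence on a closed subspace of finite codimension changes it by a sequence tending to zero in norm. Since L1 fails, there is therefore $c>0$ such that every such subspace contains a unit vector $w$ with $\langle Aw,w\rangle\le-c$. Choose successively orthonormal vectors $w_1,w_2,\dots$ of this kind, with $w_k$ orthogonal to $\ell$, and to $Av$ and $A^*v$ for every $v\in\{v_1,v_2,w_1,\dots,w_{k-1}\}$.

Identify $L^2(\mathbb R)$ with the closed span of $w_3,w_4,\dots$, and define $V:H_0\to\ell^\perp$ by
$$V(w,p)=\Lambda w+p_1(v_1+\Lambda w_1)+p_2(v_2+\Lambda w_2).$$
The orthogonality relations give $V^*AV=J-P$, where $P$ is self-adjoint and $P\ge(c\Lambda^2-c')\,\mathrm{Id}$ for some $c'$ independent of $\Lambda$.

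Take $\psi$, $F$ and the ball $D$ from Proposition 3.4. Fix $\Lambda$ so large that
$$\Psi(x)=\tfrac12\|x\|^2+\psi(x)+\tfrac12\langle Px,x\rangle$$
is convex. For $f_1(x,x')=\langle AVx,V(x'-x)\rangle$, Taylor's formula gives
$$f_1(x,x')+\Psi(x')-\Psi(x)=\langle F(x),x'-x\rangle+O(\|x'-x\|^2).$$
By Lemma 3.1, $\hat f=f_1+q'-q$ has positive gap on $\hat D$.

Let $u_\varepsilon(x,q)=\bar x+\varepsilon Vx+\varepsilon^2q\,\ell/\|\ell\|^2$. Uniformly on $\hat D$ we have $Tu_\varepsilon(x,q)=\ell+\varepsilon AVx+o(\varepsilon)$. Hence
$$\varepsilon^{-2}\bigl\langle Tu_\varepsilon(x,q),\ u_\varepsilon(x',q')-u_\varepsilon(x,q)\bigr\rangle$$
converges uniformly to $\hat f$. The set $\hat D$ is convex and weakly compact, so $u_\varepsilon(\hat D)$ is convex and closed. For small $\varepsilon$ it lies in the given ball and the gap on it is positive, contrary to the assumption. ∎

We do not claim a converse of Theorem 4.4 for general nonlinear operators. For affine ones it yields a complete answer.

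**Corollary 4.5** *Let $A$ be a bounded linear operator on a real Hilbert space $H$, and let $x^*\in H$. The variational inequality of $Tx=Ax+x^*$ is approximately solvable on every nonempty bounded closed convex subset of $H$ if and only if L1 or L2 holds.*

*Proof* Sufficiency is Proposition 2.3. Suppose that L1 and L2 fail. Put $\Sigma=A-A^*$, and choose $v_1,v_2$ with $\langle\Sigma v_1,v_2\rangle\ne0$.

Operators of finite rank satisfy L1, so $A$ has infinite rank. Hence there is $\bar x$ such that $\ell=T\bar x$ is not in the span of $\Sigma v_1$ and $\Sigma v_2$. Choose $z$ orthogonal to these two vectors with $\langle\ell,z\rangle=1$. The vectors $v_i'=v_i-\langle\ell,v_i\rangle z$ are orthogonal to $\ell$, and
$$\langle\Sigma v_1',v_2'\rangle=\langle\Sigma v_1,v_2\rangle\ne0 .$$
Both conclusions of Theorem 4.4 fail at $\bar x$. So the gap is positive on some nonempty bounded closed convex set. ∎
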